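# Optimality of the Associative Reward-Penalty Algorithm with Linearly Dependent Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract**

Barto and Anandan proved that the associative reward-penalty, or $A_{R-P}$, algorithm is $\epsilon$-optimal when its input patterns are linearly independent, so that $n$ weights serve at most $n$ patterns. We prove $\epsilon$-optimality of the same algorithm under a weaker condition that admits a continuum of patterns, including Gaussian inputs. The optimal actions must be linearly separable, but the success probabilities need have no parametric form. We also treat constant step sizes, and we show that a decreasing penalty makes the algorithm exactly optimal with probability 1. For generic finite separable tasks and logistic noise we give a necessary and sufficient condition for strong $\epsilon$-optimality. A task with three patterns shows that separability alone is insufficient under every penalty schedule.

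## I. INTRODUCTION

The $A_{R-P}$ algorithm of Barto and Anandan [1] learns from a success/failure signal which of two actions to take in response to each input pattern. Its advantage over a lookup table is that it can generalize. The convergence theorem of [1], however, requires linearly independent patterns, and hence as many weights as a table would have entries. Its authors left open both dependent patterns and constant step sizes.

In this article we address these questions without changing the update rule. Theorem 1 replaces linear independence by a condition that also holds for broad classes of continuous pattern distributions, and it strengthens $\epsilon$-optimality to optimality when the penalty decreases. Theorem 2 determines all possible limits in a generic finite separable task when the penalty is small. To our knowledge, neither result was previously known.

We first review the two lines of research on which we draw.

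## II. LEARNING AUTOMATA AND POLICY GRADIENT METHODS

The theorem of [1] extends Lakshmivarahan's analysis [2] of automata without pattern input. In that setting, Lamberton and Pagès [3] showed that a vanishing penalty yields the better action with probability 1. We take the idea of a vanishing penalty from them.

Williams [4] observed that with logistic noise and no penalty, the $A_{R-P}$ algorithm is stochastic gradient ascent on the success probability. It is thus an instance of his REINFORCE method. Phansalkar and Thathachar [5] obtained global optimization, in the sense of weak convergence, for a modified algorithm with injected noise. Almost sure global convergence of policy gradient is known for bandits without pattern input [6], also with linear features that satisfy ordering conditions [7].

Recent results that allow pattern input make assumptions of other kinds. Refs. [8] and [9] treat rewards that indicate a correct response, under margin conditions. Ref. [10] treats an entropy-regularized objective whose action values the features can represent. Ref. [11] gives a local guarantee for another algorithm, with isotropic Gaussian patterns and a single-index reward model. Here both actions succeed at random, no margin or reward model is assumed, and the initial weights are arbitrary.

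## III. PATTERN CLASSIFICATION WITH NOISY LABELS

The closest antecedent of our argument for continuous distributions is due to Diakonikolas, Kontonis, Tzamos, and Zarifis [12]. They showed that under bounded label noise, the stationary points of a steep sigmoid loss on the unit sphere lie near the true separator or its negative. The reason is that the patterns near any other hyperplane rotate it toward the true one. Li and Zhang [13] extended this to a range of Tsybakov noise conditions. We use the same mechanism.

Those methods receive class labels, normalize the weights, tune the steepness to the desired accuracy, and finally choose among candidate solutions. The $A_{R-P}$ algorithm does none of these things. Its steepness is the length of its weight vector, and its penalty pushes it away from the true separator. We must show that the length adjusts itself so that this push becomes negligible. Unlike [12] and [13], we obtain no sample-size bounds.

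Theorem 2 is related to the convergence of weakly regularized classifiers to maximum-margin solutions [14], and to the locally optimal maximum-margin solutions found for attention models in [15].

## IV. ASSOCIATIVE REINFORCEMENT LEARNING

At step $k$ the environment draws a pattern $x_k\in\Re^n$ from a distribution $\mu$, independently of the past. The learning system chooses $a_k\in\{1,-1\}$. It then receives $b_k=1$ (success) with probability $d(x_k,a_k)$, and $b_k=-1$ (failure) otherwise. The function $d$ is measurable. Write
$$c(x,a)=1-d(x,a),\qquad \Delta(x)=d(x,1)-d(x,-1),\qquad y(x)=\operatorname{sgn}\Delta(x).$$
Thus $y(x)$ is the optimal action on the set $N=\{x:\Delta(x)\ne0\}$, and $y(x)=0$ at a tie. Expectations involving an unsubscripted $x$ are taken over $\mu$.

Let $X$ be the support of $\mu$. We assume that $X$ spans $\Re^n$. This loses nothing, because a component of the weight vector orthogonal to $X$ neither changes nor affects the actions.

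## V. THE $A_{R-P}$ ALGORITHM

The algorithm takes $a_k=1$ if $\theta_k^Tx_k+\eta_k>0$, and $a_k=-1$ otherwise. The $\eta_k$ are independent noise variables with distribution function $\Psi$. Action 1 therefore has probability $p_k=F(\theta_k^Tx_k)$, where $F(s)=1-\Psi(-s)$. Starting from any $\theta_1$, the update is $\theta_{k+1}=\theta_k+\rho_kY_k$, where
$$Y_k=\begin{cases}(a_k-2p_k+1)\,x_k,& b_k=1;\\ \lambda_k(-a_k-2p_k+1)\,x_k,& b_k=-1.\end{cases}\tag{1}$$
The sequences $\rho_k\ge0$ and $\lambda_k\in[0,1]$ are deterministic. In [1], $\lambda_k$ is a constant $\lambda$.

Put $h=F(1-F)$. Averaging (1) shows that the conditional mean of $Y_k$ given the past is $2w(\theta_k,\lambda_k)$, where $w(\theta,\lambda)=w^R(\theta)+\lambda w^P(\theta)$ and, with $s=\theta^Tx$,
$$w^R(\theta)=E\{\Delta(x)h(s)x\},\qquad w^P(\theta)=E\{[c(x,-1)(1-F(s))^2-c(x,1)F(s)^2]x\}.\tag{2}$$

Performance is measured by the success probability $M_k=M(\theta_k)$, where
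$$M(\theta)=E\{d(x,1)F(s)+d(x,-1)(1-F(s))\}.$$
The best value attainable by any decision rule is $M_{\max}=E\{\max_a d(x,a)\}$.

## VI. CONVERGENCE THEOREMS

We use the following conditions.

**(C1):** $E\|x\|^2<\infty$, and $d(x,a)<1$ for all $x$ and $a$.

**(C2):** The task is *separable*: there is a unit vector $u$ with $\operatorname{sgn}(u^Tx)=y(x)$ almost surely.

**(C3):** $\Psi$ is continuous and strictly increasing. If $X$ is infinite, then also $E|\eta_k|<\infty$.

**(C4):** $\sum_k\rho_k=\infty$ and $\sum_k\rho_k^2<\infty$.

The last condition requires one of two forces to act on each wrong decision boundary. For a unit vector $v$, let
$$e(v)=Pr\{\Delta(x)v^Tx<0\},\qquad \pi(v)=E\{[c(x,-1)1_{\{v^Tx<0\}}-c(x,1)1_{\{v^Tx>0\}}]x\}.$$
These are the error probability of the rule $\operatorname{sgn}(v^Tx)$ and the mean direction in which its failures move the weights. Call $v$ *$\delta$-thick* if
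$$E\{|\Delta(x)|\,|u^Tx|\,1_{\{|v^Tx|\le t\}}\}\ge\delta t\quad\text{for all }0<t\le1.$$
Call $v$ *$\delta$-repelled* if $z^T\pi(v)\ge\delta$ for some unit vector $z$ satisfying $\operatorname{sgn}(z^Tx)\in\{0,y(x)\}$ almost surely.

**(C5):** For each $\epsilon>0$ there is a $\delta>0$ such that every unit vector $v$ with $e(v)\ge\epsilon$ is $\delta$-thick or $\delta$-repelled.

We also consider a stronger form.

**(C5′):** For each $\epsilon>0$ there is a $\delta>0$ such that every unit vector at distance at least $\epsilon$ from both $u$ and $-u$ is $\delta$-thick.

**Proposition.** *Assume (C1). Given (C2), condition (C5′) implies (C5). Conditions (C2) and (C5) hold in the following cases.*

*Case i: $X$ is linearly independent, and not every pattern is a tie.*

*Case ii: (C2) holds, $|\Delta|$ is locally bounded away from zero off the hyperplane $u^Tx=0$, and $\mu$ dominates a positive multiple of Lebesgue measure on some ball about the origin. Here (C5′) holds.*

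*Case iii: $x=(1,\tilde x)$, where $\tilde x$ has a density that is continuous and positive on a connected open set and zero elsewhere. Condition (C2) holds, $|\Delta|$ is as in Case ii, and*
$$E\{c(x,1)u^Tx\}<0<E\{c(x,-1)u^Tx\}.\tag{3}$$

Case ii includes every nondegenerate Gaussian distribution, and every mixture with finite second moment that gives such a distribution positive weight. The gap $|\Delta|$ may vanish arbitrarily fast at the boundary. Case iii allows an adjustable threshold.

**Theorem 1.** *Assume (C1)–(C3) and (C5). For every $\epsilon>0$ there is a $\lambda_0>0$ such that (a) and (b) hold for each constant $\lambda\in(0,\lambda_0]$ and every $\theta_1$.*

*(a) Under (C4), $\liminf_kM_k\ge M_{\max}-\epsilon$ with probability 1. If $X$ is finite, $\theta_k$ converges with probability 1 to a nonrandom vector $\theta^\circ_\lambda$.*

*(b) For every sufficiently small constant step size $\rho>0$, $\liminf_kE\{M_k\}\ge M_{\max}-\epsilon$.*

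*Now assume also that (C4) holds, $\Psi$ is Lipschitz, $E|\eta_k|<\infty$, and $\lambda_k$ is nonincreasing with limit zero. Then $M_k\to M_{\max}$ with probability 1, from every $\theta_1$, in each of the following cases.*

*(c) $\sum_k\rho_k\lambda_k^2=\infty$.*

*(d) (C5′) holds. Here $\lambda_k$ may decrease at any rate, or be identically zero.*

We call the first conclusion in (a) *strong $\epsilon$-optimality*.

For finite tasks we can say exactly when it holds. Let $X=\{x^1,\dots,x^m\}$, with probabilities $\xi^i>0$, gaps $\Delta_i\neq0$, and optimal actions $y_i$. A *rule* is a vector $\sigma\in\{1,-1\}^m$ of the form $\sigma_i=\operatorname{sgn}(\phi^Tx^i)$. To each rule attach the linear program
$$\text{minimize } q_\sigma^T\phi\quad\text{subject to }\sigma_i\phi^Tx^i\ge1\text{ for all }i,\qquad q_\sigma=\sum_i\xi^ic(x^i,\sigma_i)\sigma_ix^i.\tag{4}$$
We assume general position:

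**(G):** No $\phi$ satisfies $|\phi^Tx^i|=1$ for more than $n$ indices, and no $q_\sigma$ lies in the span of fewer than $n$ patterns.

For fixed probabilities, (G) holds for almost every choice of the patterns, because its failure forces one of finitely many nonzero determinant polynomials to vanish.

Under (G), program (4) has a unique solution $\phi_\sigma$, with exactly $n$ active constraints (Lemma 7). Call the corresponding patterns the *support patterns* of $\sigma$. Call $\sigma$ *self-sustaining* if it takes the optimal action on each of its support patterns. The optimal rule $y$ is always self-sustaining.

**Theorem 2.** *Let $X$ be finite with no ties, let $\Psi(r)=1/(1+e^{-r})$, and assume (C1), (C2), (C4), and (G). For every sufficiently small constant $\lambda>0$ there are vectors*
$$\theta_{\lambda,\sigma}=\log(1/\lambda)\,\phi_\sigma+O(1),$$
*one for each self-sustaining rule $\sigma$, with the following property. From every $\theta_1$, the process converges with probability 1 to one of these vectors, and to each of them with positive probability. Hence the algorithm is strongly $\epsilon$-optimal if and only if $y$ is the only self-sustaining rule.*

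The Proposition is proved in Appendix I and the theorems in Appendix II.

**Remarks**

1) Case i and Theorem 1(a) recover the $\epsilon$-optimality theorem of [1] for every $\Psi$ allowed there. Positive failure probabilities are also used in [1], in the proof of its Lemma 1.

2) The schedule in (c) requires no knowledge of the task. One choice is $\rho_k=k^{-.55}$ and $\lambda_k=k^{-.2}$. Logistic and Gaussian noise satisfy all the assumptions of Theorem 1.

3) With logistic noise and $\lambda_k\equiv0$, part (d) is a global convergence theorem for REINFORCE with pattern input.

4) If $\lambda\ge1/2$, then $\theta_k$ converges with probability 1 to a nonrandom vector under (C1), (C3), and (C4) alone, even in nonseparable tasks. This follows from Lemmas 3 and 4. Task 2 below shows that it fails for small $\lambda$.

## VII. EXAMPLES

All three tasks use the logistic $\Psi$ of Theorem 2. In the first two we assume the other hypotheses of that theorem as well.

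### A. Task 1

Take any finite number of patterns of equal length in $\Re^2$, and let $\sigma$ be self-sustaining with support patterns $x^i,x^j$. Every vector $\sigma_lx^l$ lies on the arc of their common circle where $\phi_\sigma^Tx\ge1$. It is therefore a nonnegative combination of the endpoints $y_ix^i$ and $y_jx^j$. Hence $\sigma_lu^Tx^l>0$, and $\sigma=y$. The algorithm is strongly $\epsilon$-optimal, however many patterns there are.

### B. Task 2

Take the patterns $(1,0),(0,1),(3,-1)$, with optimal actions $1,1,-1$. The vector $(1,4)$ separates them. Put $\beta_i=\xi^ic(x^i,1)$ and suppose $\beta_2>\beta_3$.

For $\sigma=(1,1,1)$, the vector $q_\sigma=(\beta_1+3\beta_3,\ \beta_2-\beta_3)$ has positive entries. Thus $\phi_\sigma=(1,1)$, and the support patterns are the first two. This wrong rule is self-sustaining, so for every small $\lambda$ the algorithm adopts it with positive probability.

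### C. Task 3

Take the equally likely patterns $x=(1,t)$ with these success probabilities:

| $t$ | $d(x,1)$ | $d(x,-1)$ |
|---|---|---|
| $-1$ | .5 | .4 |
| $1$ | .9 | .1 |
| $2$ | .9 | .95 |

The vector $(3,-2)$ separates the optimal actions. Nevertheless, for $\theta_1=0$ and *every* sequence $\lambda_k\in[0,1]$,
$$Pr\{M_k\le M_{\max}-.016\text{ for all }k\}\ge1-10^4\sum_k\rho_k^2.\tag{5}$$

To prove this, let $D$ be the second component of $\theta$. Put $P=h+\lambda(1-F)^2$ and $Q=h+\lambda F^2$, and let $P_t,Q_t$ be their values at $\theta^T(1,t)$. By (2), three times the second component of $w$ is
$$(.9P_1+.1P_2-.6P_{-1})+(.5Q_{-1}-.1Q_1-.2Q_2).$$
The logarithmic derivatives of $P$ and $Q$ lie in $[-2,2]$. When $|D|\le1/12$, the three arguments differ by at most $1/4$. Both brackets are then nonnegative, since $e^{-1/2}>.6$ and $.3e^{1/2}<.5$.

We may assume every $\rho_k<.01$, since otherwise (5) is trivial. Then $D_k$ moves by at most $4\rho_k<1/12$ in a step. For $D_k$ to fall below $-1/12$, its martingale part must drop by more than $1/12$ after the last preceding time at which $D_k\ge0$. That martingale must therefore exceed $1/24$ in absolute value. By Kolmogorov's inequality, this has probability at most $24^2\cdot16\sum_k\rho_k^2$.

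Finally, let $F_t$ be the probability of action 1 on pattern $t$. If $D\ge-1/12$, then $F_2\ge F_1-1/48$, and so
$$M_{\max}-M\ge\tfrac13[.8(1-F_1)+.05F_2]\ge\tfrac1{60}\cdot\tfrac{47}{48}>.016.$$
This proves (5).

## VIII. DISCUSSION

### A. The Role of the Penalty

In a separable task, the mean reward update always has a positive component along $u$. This component becomes small when the actions are nearly deterministic, whether or not they are correct. With independent patterns, the response to one pattern can be corrected without disturbing the others, and the penalty does so. With dependent patterns, the penalty can instead balance the reward at a wrong rule. Theorem 2 shows that this balance is stable exactly when the patterns nearest the boundary are all handled correctly.

### B. The Role of the Pattern Distribution

If patterns lie densely along a wrong boundary, the reward term has order at least $1/\|\theta\|$. The penalty term has order $\lambda$, and Lemma 2 shows that $\|\theta\|=o(1/\lambda)$ at equilibrium. The reward therefore prevails.

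Adding patterns can thus make a task easier. For example, Task 3 falls under Case ii once it is mixed with any positive proportion of nondegenerate Gaussian patterns whose optimal actions follow the same separator with a fixed gap.

## IX. CONCLUSION

The $A_{R-P}$ algorithm can learn optimal actions for infinitely many patterns with $n$ weights, and a decreasing penalty removes the residual error. In generic finite separable tasks with logistic noise, linear programs decide whether it succeeds. We have not obtained rates of convergence, a necessary and sufficient condition for general distributions, or results for more than two actions.

## APPENDIX I: TASKS THAT SATISFY (C5)

By dominated convergence, $e(v)\to0$ as $v\to u$, and as $v\to-u$,
$$u^T\pi(v)\to u^T\pi(-u)=E\{1_N\,c(x,-y(x))\,|u^Tx|\}>0.\tag{6}$$
Thus vectors near $u$ have small error, and vectors near $-u$ are uniformly repelled, with $z=u$. Hence (C5′) implies (C5).

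*Case i.* By independence, the numbers $u^Tx^i$ can be given any signs, so (C2) holds. If $e(v)>0$, some pattern $x^j$ has $y_jv^Tx^j<0$. Choose a unit vector $z_j$ orthogonal to the other patterns, with $y_jz_j^Tx^j>0$. Then
$$z_j^T\pi(v)=\xi^jc(x^j,-y_j)|z_j^Tx^j|>0.$$
Take $\delta$ to be the least of these finitely many numbers.

*Case ii.* If $v\ne\pm u$, the interior of the given ball contains a point $x^0$ with $v^Tx^0=0$ and $u^Tx^0\ne0$. On a small ball about $x^0$, of radius $r$, the measure $|\Delta(x)||u^Tx|\mu(dx)$ dominates a positive multiple of Lebesgue measure.

For all $v'$ near $v$, the hyperplane $v'^Tx=0$ passes within $r/2$ of $x^0$. For $t\le1$, the slab $|v'^Tx|\le t$ then meets the small ball in volume at least a fixed multiple of $t$. So all vectors near $v$ are $\delta$-thick for a common $\delta$. Compactness gives (C5′).

*Case iii.* Hyperplanes have probability zero, so $e$ and $\pi$ are continuous and $\{v:e(v)\ge\epsilon\}$ is compact. It suffices to treat a neighborhood of each $v$ in this set. We have $v\neq u$, and (6) covers $v=-u$. For any other $v$, let $\Omega$ be the set of patterns of positive density.

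Suppose the hyperplane $v^\perp$ meets $\Omega$. The intersection is relatively open in $v^\perp\cap(\{1\}\times\Re^{n-1})$, so it spans $v^\perp$ and contains a point off $u^\perp$. The argument of Case ii then applies in the coordinates $\tilde x$.

Otherwise $v^Tx$ has constant sign on the connected set $\Omega$. Then (3) gives $u^T\pi(v)>0$, and by continuity all vectors near $v$ are uniformly repelled. Q.E.D.

## APPENDIX II: CONVERGENCE PROOFS

Conditions (C1) and (C3) are in force throughout. The letter $C$ denotes finite constants, and $w_k=w(\theta_k,\lambda_k)$. We begin with four properties of the algorithm.

**(P1):** We have $\|Y_k\|\le2\|x_k\|$, and $w^R,w^P$ are bounded. Under (C4), the martingale $m_k=\sum_{j<k}\rho_j(Y_j-2w_j)$ is bounded in $L^2$. It therefore converges almost surely to a limit $m_\infty$.

**(P2):** Integrating the scalar factors in (2) with respect to $s$ gives Lipschitz $C^1$ functions $U^R,U^P$ with gradients $-w^R,-w^P$. Put $U(\theta,\lambda)=U^R(\theta)+\lambda U^P(\theta)$. Lemma 1 shows that $U^P$ is bounded below, and we add a constant to make it nonnegative.

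Suppose $E|\eta_k|<\infty$. Since $h(s)\le Pr\{|\eta_k|\ge|s|\}$, the function $h$ is integrable, and $|s|h(s)$ is bounded and vanishes at infinity. In this case we take
$$U^R(\theta)=E\Big\{\Delta^+\int_{\theta^Tx}^\infty h+\Delta^-\int_{-\infty}^{\theta^Tx}h\Big\}\ge0,$$
where $\Delta^\pm$ are the positive and negative parts of $\Delta(x)$. For any sequence $\vartheta_j$,
$$M(\vartheta_j)\to M_{\max}\iff y(x)\vartheta_j^Tx\to\infty\text{ in measure on }N\iff U^R(\vartheta_j)\to0.\tag{7}$$
Indeed, for each value of $y$, the integrands of $M_{\max}-M$ and of $U^R$ are $|\Delta|$ times bounded, positive, decreasing functions of $y\theta^Tx$ that vanish at $+\infty$. The first equivalence does not require $E|\eta_k|<\infty$.

**(P3):** Let $\omega(t)$ be the supremum of $\|w(\theta,\lambda)-w(\theta',\lambda)\|$ over $\|\theta-\theta'\|\le t$ and $\lambda\in[0,1]$. It is bounded. It tends to zero with $t$, by uniform continuity of $F$ and dominated convergence. Hence
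$$\gamma(\rho)=E\{2\|x\|\,\omega(2\rho\|x\|)\}\to0\quad\text{as }\rho\to0.$$
If $\Psi$ is Lipschitz, then $\omega(t)\le Ct$ and $\gamma(\rho)\le C\rho$.

Let $\lambda_k$ be nonincreasing and write $U_k=U(\theta_k,\lambda_k)$. The mean value theorem and $U^P\ge0$ give
$$U_{k+1}\le U_k-2\rho_k\|w_k\|^2+\rho_k\gamma(\rho_k)+\rho_k\zeta_k,\tag{8}$$
where
$$\zeta_k=-w_k^T(Y_k-2w_k)+2\|x_k\|\omega(2\rho_k\|x_k\|)-\gamma(\rho_k).$$
The $\zeta_k$ are martingale differences with $E\zeta_k^2\le C$.

**(P4):** Under (C2),
$$u^Tw^R(\theta)=E\{|\Delta(x)||u^Tx|h(\theta^Tx)\}\ge0.$$
The function $h$ is continuous and positive, and $|\Delta(x)||u^Tx|>0$ almost everywhere on $N$. Therefore
$$u^Tw^R(\vartheta_j)\to0\ \Longrightarrow\ |\vartheta_j^Tx|\to\infty\text{ in measure on }N,\text{ and }\|\vartheta_j\|\to\infty.\tag{9}$$
If $\|\theta\|\ge1$ and $\theta/\|\theta\|$ is $\delta$-thick, taking $t=1/\|\theta\|$ gives
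$$\|\theta\|\,u^Tw^R(\theta)\ge\delta\min_{|s|\le1}h(s)>0.\tag{10}$$

**Lemma 1.** *There is a $\beta>0$ such that $\theta^Tw^P(\theta)\le C-\beta\|\theta\|$ for all $\theta$. Also $\theta^Tw^R(\theta)=o(\|\theta\|)$ as $\|\theta\|\to\infty$.*

*Proof:* Write $\theta=rv$ with $\|v\|=1$. As $r\to\infty$,
$$th(rt)\to0,\qquad tF(rt)^2\to t^+,\qquad t(1-F(rt))^2\to-t^-,$$
uniformly for $|t|\le\|x\|$. By dominated convergence, uniformly in $v$,
$$v^Tw^R(rv)\to0,\qquad -v^Tw^P(rv)\to E\{c(x,1)(v^Tx)^++c(x,-1)(v^Tx)^-\}.$$
The last expression is continuous in $v$. It is positive because $c>0$ and $X$ spans $\Re^n$. Let $\beta$ be half its minimum on the unit sphere. Q.E.D.

Integrating along rays shows that $U^P$, and $U(\cdot,\lambda)$ for $\lambda>0$, tend to infinity with $\|\theta\|$. Moreover $\|w(\theta,\lambda)\|\ge\lambda\beta/2$ for large $\|\theta\|$. For $\lambda>0$, the zeros of $w(\cdot,\lambda)$ thus form a nonempty compact set. Let $\ell(\lambda)$ be the maximum of $U(\cdot,\lambda)$ on this set.

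**Lemma 2.** *Assume (C2) and (C5). Let $\lambda_j>0$ tend to zero, and let $\|w(\vartheta_j,\lambda_j)\|=o(\lambda_j)$. Then $y(x)\vartheta_j^Tx\to\infty$ in measure on $N$. If $E|\eta_k|<\infty$, then also $\lambda_j\|\vartheta_j\|\to0$ and $U(\vartheta_j,\lambda_j)\to0$.*

*Proof:* Since $w^P$ is bounded, $u^Tw^R(\vartheta_j)=O(\lambda_j)$, so the conclusions of (9) hold. Put $v_j=\vartheta_j/\|\vartheta_j\|$ and fix $\delta>0$.

We first show that $v_j$ is not $\delta$-thick for large $j$. If $X$ is finite, this holds because eventually no pattern in $N$ satisfies $|v_j^Tx|\le1/\|\vartheta_j\|$. If $E|\eta_k|<\infty$, take the inner product of $w(\vartheta_j,\lambda_j)$ with $\vartheta_j$. Lemma 1 gives
$$(\beta-o(1))\lambda_j\|\vartheta_j\|\le C\lambda_j+E\{|\Delta(x)||\vartheta_j^Tx|h(\vartheta_j^Tx)\}.$$
The right side tends to zero by (9) and bounded convergence. Thus $\lambda_j\|\vartheta_j\|\to0$. It follows that $\|\vartheta_j\|u^Tw^R(\vartheta_j)\to0$, and (10) excludes thickness.

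Next suppose that infinitely many $v_j$ are $\delta$-repelled, with vectors $z_j$. The sign condition on $z_j$ gives $z_j^Tw^R(\vartheta_j)\ge0$. It also gives $z_j^Tx=0$ almost everywhere off $N$. By (9) and dominated convergence,
$$z_j^T[w^P(\vartheta_j)-\pi(v_j)]\to0.$$
Hence $z_j^Tw(\vartheta_j,\lambda_j)\ge\lambda_j(\delta-o(1))$, contrary to the hypothesis.

Since $\delta$ was arbitrary, (C5) implies $e(v_j)\to0$. Together with (9), this proves the first assertion. The last follows from (7) and $U^P(\theta)\le C(1+\|\theta\|)$. Q.E.D.

**Lemma 3.** *For $\lambda>0$, at most one zero of $w(\cdot,\lambda)$ satisfies $\Delta(x)\theta^Tx\ge0$ and $\Delta(x)(2F(\theta^Tx)-1)\ge0$ almost surely. For $\lambda\ge1/2$, there is exactly one zero in $\Re^n$.*

*Proof:* We can write $w=E\{f_x(F(\theta^Tx))x\}$, where $f_x$ is a quadratic with
$$f_x'(p)=\Delta(x)(1-2p)-2\lambda[c(x,-1)(1-p)+c(x,1)p].$$
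This is negative on the interval of $p\in[0,1]$ where $\Delta(x)(2p-1)\ge0$. If $\lambda\ge1/2$, it is at most $-c(x,-1)p-c(x,1)(1-p)<0$ on all of $[0,1]$.

In either case, two distinct vectors $\theta,\theta'$ of the kind considered satisfy
$$(\theta-\theta')^T[w(\theta,\lambda)-w(\theta',\lambda)]<0,$$
because $F$ is strictly increasing and $X$ spans $\Re^n$. They cannot both be zeros. Q.E.D.

**Lemma 4.** *Fix a constant $\lambda>0$. Under (C4), $\limsup_kU_k\le\ell(\lambda)$ with probability 1. For each $\epsilon>0$ and all sufficiently small constant step sizes $\rho>0$,*
$$\limsup_kPr\{U_k>\ell(\lambda)+3\epsilon\}\le C\rho,$$
*where $C$ does not depend on $\rho$ or $\theta_1$.*

*Proof:* Write $\ell=\ell(\lambda)$. By continuity and Lemma 1,
$$\kappa=\inf\{\|w(\theta,\lambda)\|^2:U(\theta,\lambda)\ge\ell+\epsilon\}>0.$$
Suppose $\gamma(\rho_k)\le\kappa$ for $k\ge k_0$, and put $S(j,k)=\sum_{i=j}^{k-1}\rho_i(\zeta_i-\kappa)$. Sum (8) from the last $j\in[k_0,k)$ at which $U_j<\ell+\epsilon$, or from $k_0$ if there is no such $j$. This gives
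$$U_k\le\max\Big\{U_{k_0}+S(k_0,k),\ \ \ell+\epsilon+\max_{k_0\le j<k}[2\kappa\rho_j+S(j,k)]\Big\}.\tag{11}$$

Under (C4), $\sum\rho_i\zeta_i$ converges almost surely. The first term in (11) then tends to $-\infty$. The second is at most $\ell+2\epsilon$ for all $k$, once $k_0$ is large enough. Since $\epsilon$ is arbitrary, the first assertion follows.

For constant $\rho$ with $\gamma(\rho)\le\kappa$ and $2\kappa\rho\le\epsilon$, take $k_0=1$. The first term in (11) tends to $-\infty$ in probability, by Chebyshev's inequality. It remains to bound the probability that some $S(j,k)$ exceeds $\epsilon$.

Suppose this happens with $2^l\le k-j<2^{l+1}$. Then some partial sum of the $\rho\zeta_i$, starting at $\max(1,k-2^{l+1})$ and ending before $k$, exceeds $(\epsilon+\kappa\rho2^l)/2$ in absolute value. Kolmogorov's inequality bounds the total probability by
$$\sum_{l\ge0}\frac{C\rho^22^l}{(\epsilon+\kappa\rho2^l)^2}\le\frac{4C\rho}{\epsilon\kappa}.$$
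For the last inequality, split the sum at $\kappa\rho2^l=\epsilon$ and bound each part by a geometric series. Q.E.D.

If $w(\cdot,\lambda)$ has only one zero, that zero is the unique minimizer of $U(\cdot,\lambda)$. Under (C4), Lemma 4 then shows that $\theta_k$ converges to it almost surely.

The next lemma is a standard supermartingale argument [16], [17].

**Lemma 5.** *Assume (C4), $E|\eta_k|<\infty$, $\Psi$ Lipschitz, and $\lambda_k$ nonincreasing. With probability 1, $U_k$ converges and $\sum_k\rho_k\|w_k\|^2<\infty$.*

*Proof:* By (8),
$$U_k+2\sum_{j<k}\rho_j\|w_j\|^2+C\sum_{j\ge k}\rho_j^2$$
is a nonnegative supermartingale, so it converges. Its middle term is nondecreasing and bounded, and therefore converges too. Q.E.D.

**Lemma 6.** *Under the hypotheses of Theorem 1(d), $U_k\to0$ with probability 1.*

*Proof:* Fix a sample path on which $m_k$ converges and the conclusions of Lemma 5 hold.

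*Step 1: $\lambda_k\|\theta_k\|\to0$.* We may assume that every $\lambda_k>0$. For $r>0$,
$$(\theta-ru)^Tw^R(\theta)=E\{|\Delta|h(\theta^Tx)(y\theta^Tx-r|u^Tx|)\}\le\tau(r),$$
where
$$\tau(r)=E\Big\{1_N\sup_{|s|\ge r|u^Tx|}|s|h(s)\Big\}.$$
This is positive, and it tends to zero as $r\to\infty$.

Put $z_k=\theta_k-ru+m_\infty-m_k$. Then $z_{k+1}=z_k+2\rho_kw_k$, and by Lemma 1,
$$z_k^Tw_k\le\tau(r)-\beta\lambda_k\|z_k\|+o(1).$$
Thus $\|z_{k+1}\|^2\le\|z_k\|^2+C\rho_k^2$ at all late steps for which $\|z_k\|\ge2\tau(r)/(\beta\lambda_k)$. This threshold is nondecreasing in $k$, and the increments of $z_k$ are bounded. Therefore
$$\|z_k\|\le2\tau(r)/(\beta\lambda_k)+O(1).$$
Multiply by $\lambda_k$, let $k\to\infty$, and then let $r\to\infty$.

*Step 2.* Call a subsequence *slow* if $(1+\|\theta_k\|)u^Tw^R(\theta_k)\to0$ along it. We show that one exists. Put $t_k=1+\sum_{j<k}\rho_j$. By the Cauchy–Schwarz inequality,
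$$\|\theta_k\|\le\|\theta_1+m_k\|+2\Big(t_k\sum_j\rho_j\|w_j\|^2\Big)^{1/2}=O(\sqrt{t_k}).$$
Since $\sum\rho_k/t_k\ge\sum\log(t_{k+1}/t_k)=\infty$, Lemma 5 gives $\liminf t_k\|w_k\|^2=0$. So $(1+\|\theta_k\|)\|w_k\|\to0$ along some subsequence. By Step 1, that subsequence is slow.

*Step 3.* Suppose $\lim U_k>0$. Along any slow subsequence, (9), (10), and (C5′) show that $\|\theta_k\|\to\infty$ and that $\theta_k/\|\theta_k\|$ can accumulate only at $\pm u$. Accumulation at $u$ would give $\lim U_k=0$, by (7) and Step 1. Hence the direction tends to $-u$. By dominated convergence and (6), every slow subsequence therefore satisfies
$$u^T\theta_k\to-\infty,\qquad u^Tw^P(\theta_k)\to u^T\pi(-u)>0.\tag{12}$$

At any step with $u^Tw_k<0$, we have $u^Tw^P(\theta_k)<0$ and $u^Tw^R(\theta_k)\le C\lambda_k$. By Step 1, infinitely many such steps would form a slow subsequence violating (12). Thus $u^Tw_k\ge0$ eventually, and
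$$u^T\theta_k=u^T(\theta_1+m_k)+2\sum_{j<k}\rho_ju^Tw_j$$
is bounded below. This contradicts (12) for the subsequence of Step 2. Q.E.D.

**Proof of Theorem 1.** We claim that for all small $\lambda$ there is an $\epsilon'>0$ such that
$$U(\theta,\lambda)\le\ell(\lambda)+\epsilon'\ \Longrightarrow\ M(\theta)\ge M_{\max}-\epsilon/2.\tag{13}$$

If $E|\eta_k|<\infty$, Lemma 2 applied to exact zeros gives $\ell(\lambda)\to0$. The claim follows from $U^R\le U$ and (7).

If $X$ is finite, Lemma 2 shows that for small $\lambda$ every zero satisfies the inequalities of Lemma 3. There is then a single zero $\theta_\lambda^\circ$, and $M(\theta_\lambda^\circ)\to M_{\max}$ as $\lambda\to0$. As $\epsilon'\to0$, the sublevel set in (13) shrinks to $\theta_\lambda^\circ$, so the claim follows by continuity.

Lemma 4 and (13) prove (a) and (b).

For (c), Lemma 5 and $\sum\rho_k\lambda_k^2=\infty$ almost surely give a subsequence with $\|w_k\|=o(\lambda_k)$. By Lemma 2, $U_k\to0$ along it. Since $U_k$ converges, its limit is zero. For (d), the same conclusion is Lemma 6. In both cases (7) gives $M_k\to M_{\max}$. Q.E.D.

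**Lemma 7.** *Under the hypotheses of Theorem 2, each program (4) has a unique solution, with exactly $n$ active constraints. For small $\lambda$, the map $w(\cdot,\lambda)$ has finitely many zeros. Each self-sustaining $\sigma$ contributes one zero $\theta_{\lambda,\sigma}=\log(1/\lambda)\phi_\sigma+O(1)$ with negative definite Jacobian. At every other zero the Jacobian has a positive eigenvalue.*

*Proof:* The objective of (4) is a positive combination of the numbers $\sigma_i\phi^Tx^i$. It tends to infinity with $\|\phi\|$ on the feasible set, so a minimum exists. A feasible point is a minimum if and only if
$$q_\sigma=\sum_{i\in I}\alpha_i\sigma_ix^i,\qquad\alpha_i>0,\tag{14}$$
for some set $I$ of active constraints. By (G), the patterns indexed by $I$ form a basis, and no other constraint is active. By (14), every minimizer makes the constraints in $I$ active, so the minimizer is unique.

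Put $L=\log(1/\lambda)$. For logistic noise, $F'=h$, $h'=h(1-2F)$, and $h(s)\sim e^{-|s|}$. Let $\sigma$ be self-sustaining. As $\lambda\to0$, the maps $\psi\mapsto\lambda^{-1}w(L\phi_\sigma+\psi,\lambda)$ converge in $C^1$ on compact sets to
$$\psi\mapsto\sum_{i\in I}\xi^i|\Delta_i|e^{-\sigma_i\psi^Tx^i}\sigma_ix^i-q_\sigma.$$
This map has negative definite Jacobian. Its unique zero $\psi_\sigma$ is given by $\xi^i|\Delta_i|e^{-\sigma_i\psi_\sigma^Tx^i}=\alpha_i$ for $i\in I$. By the inverse function theorem, for small $\lambda$ the approximating map has exactly one zero in a fixed small ball about $\psi_\sigma$, again with negative definite Jacobian. This defines $\theta_{\lambda,\sigma}$.

Conversely, let $w(\vartheta_j,\lambda_j)=0$ with $\lambda_j\to0$. Put $L_j=\log(1/\lambda_j)$ and $\alpha_{ij}=\xi^i|\Delta_i|h(\vartheta_j^Tx^i)/\lambda_j$. Then
$$\sum_i\alpha_{ij}y_ix^i=-w^P(\vartheta_j).$$
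Taking the inner product with $u$ shows that the $\alpha_{ij}$ are bounded. Hence $|\vartheta_j^Tx^i|\ge L_j-O(1)$ for every $i$.

Pass to a subsequence on which the signs of the $\vartheta_j^Tx^i$ form a fixed rule $\sigma$ and $\alpha_{ij}\to\alpha_i$. With $I=\{i:\alpha_i>0\}$,
$$q_\sigma=\sum_{i\in I}\alpha_iy_ix^i,\qquad \sigma_i\vartheta_j^Tx^i-L_j\to\log(\xi^i|\Delta_i|/\alpha_i)\quad(i\in I).\tag{15}$$
By (G), the patterns in $I$ span $\Re^n$. Thus $\vartheta_j/L_j$ converges to a feasible point $\phi$ of (4) at which all constraints in $I$ are active. By (G) again, these patterns form a basis.

The Jacobian of $w^P$ at $\vartheta_j$ tends to zero. Therefore the Jacobian of $\lambda_j^{-1}w$ at $\vartheta_j$ tends to
$$-\sum_{i\in I}\alpha_iy_i\sigma_i\,x^i(x^i)^T.$$
This symmetric matrix is nonsingular. It has a positive eigenvalue unless $\sigma_i=y_i$ for all $i\in I$. In that remaining case, (15) gives (14), so $\phi=\phi_\sigma$ and $\sigma$ is self-sustaining. It also gives $\vartheta_j-L_j\phi_\sigma\to\psi_\sigma$, so $\vartheta_j=\theta_{\lambda_j,\sigma}$ for large $j$.

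The sequence of zeros was arbitrary. Hence for small $\lambda$ every zero is nondegenerate and is of one of the two stated kinds. The zeros are isolated and form a compact set, so there are finitely many. Q.E.D.

We need one result on unstable equilibria. Consider a recursion $\theta_{k+1}=\theta_k+\rho_k(f(\theta_k)+\varepsilon_k)$ satisfying (C4), with bounded martingale differences $\varepsilon_k$. Suppose $f$ is $C^2$ near a zero $\theta^*$ at which its Jacobian has an eigenvalue with positive real part. Suppose also that the conditional covariance of $\varepsilon_k$ is at least a fixed positive multiple of the identity whenever $\theta_k$ is near $\theta^*$. Then $Pr\{\theta_k\to\theta^*\}=0$. This is due to Pemantle [18] for power-law step sizes. As stated, it is a special case of Theorem 2.2.4 of Raimond and Tarrès [19].

**Proof of Theorem 2.** Fix $\lambda$ as in Lemma 7. By Lemmas 1 and 5, $\theta_k$ is almost surely bounded.

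*Convergence.* If $\sum_{j=k}^{l-1}\rho_j\le2$, then
$$\|\theta_l-\theta_k\|\le\|m_l-m_k\|+2\Big(2\sum_{j\ge k}\rho_j\|w_j\|^2\Big)^{1/2},$$
which tends to zero as $k\to\infty$, uniformly in such $l$. If $\|w_k\|\ge\epsilon$ infinitely often, then $\|w_j\|\ge\epsilon/2$ throughout arbitrarily late intervals of total step size at least 1. This contradicts Lemma 5, so $w_k\to0$. The zeros are finite in number and the increments tend to zero, so $\theta_k$ converges to one zero.

The two failure updates for a pattern $x^i$ are multiples of $x^i$ with opposite signs, and each has positive probability. Since $X$ spans $\Re^n$, the conditional covariance of $Y_k$ is positive definite. It is also continuous in $\theta_k$. The result just quoted therefore excludes every limit except the $\theta_{\lambda,\sigma}$.

*Each of these limits can be approached.* Let $\theta^*=\theta_{\lambda,\sigma}$, and fix a neighborhood of it and a time $k_0$. From that time, consider the following sequence of outcomes. At each step, the pattern maximizing $|(\theta^*-\theta_k)^Tx^i|$ occurs, followed by the failure whose update has positive inner product with $\theta^*-\theta_k$.

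Along this sequence, $\|\theta_k-\theta^*\|^2$ increases by at most $C\rho_k^2$ per step, so the sequence is bounded. The action probabilities are then bounded away from 0 and 1. Outside the neighborhood, the change in $\|\theta_k-\theta^*\|^2$ is consequently at most $-c'\rho_k+C\rho_k^2$ for some $c'>0$. By (C4), the neighborhood is reached after finitely many outcomes, each of positive probability.

*Each can retain the process.* Choose $r$ so that $\theta^*$ is the only zero of $w$, and the unique minimizer of $U$, in the closed ball of radius $2r$ about it. Let $\epsilon>0$ be the minimum of $U-U(\theta^*,\lambda)$ on the shell $r\le\|\theta-\theta^*\|\le2r$. Choose $k_0$ so that all later increments are shorter than $r$ and $C\sum_{j\ge k_0}\rho_j^2<\epsilon/4$, with $C$ as in Lemma 5.

With positive probability, at some time after $k_0$ the process is in the open ball of radius $r$ with $U_k-U(\theta^*,\lambda)<\epsilon/4$. From that time on,
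$$U_k-U(\theta^*,\lambda)+C\sum_{j\ge k}\rho_j^2,$$
stopped on leaving this ball, is a nonnegative supermartingale. It starts below $\epsilon/2$ and is at least $\epsilon$ upon exit. The conditional probability of exit is thus at most $1/2$. Without exit, the limit must be $\theta^*$.

Finally, as $\lambda\to0$, $M(\theta_{\lambda,\sigma})$ tends to the success probability of the rule $\sigma$. This equals $M_{\max}$ only for $\sigma=y$, which proves the last assertion. Q.E.D.
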